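\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Existence of maximal elements for preference relations:\\ Linear-algebraic approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page proof that a continuous preference relation on $\R^n$ with convex strict upper contour sets has a maximal element on every non-empty compact convex set. Neither completeness nor transitivity is assumed, and upper semicontinuity suffices. The proof uses no fixed point theorem and no variational inequality. Besides compactness and elementary linear algebra, it needs only the fact that a real matrix of odd order has a real eigenvalue.
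\end{abstract}

\section{Introduction}

A consumer whose preferences are not transitive may have no undominated choice among three alternatives. On a compact convex set of alternatives, however, convexity of the preferences can take the place of transitivity. This principle goes back to Fan~\cite{Fan}, Browder~\cite{Browder} and Sonnenschein~\cite{Sonnenschein}, see also~\cite{YP}. Their proofs rest on the Knaster--Kuratowski--Mazurkiewicz (KKM) lemma or on Brouwer's fixed point theorem.

More recently, Bueno, Cotrina and Garc\'ia~\cite[Theorem~3.12]{BCG} obtained the existence of maximal elements for continuous relations with convex strict upper contour sets by a variational method. They build a correspondence from the normal cones to these sets, prove that it is upper hemicontinuous with non-empty values, and apply an existence theorem for set-valued Stampacchia variational inequalities. In the classical proofs and in the variational one alike, the difficulty lies in the theorem that is quoted. Indeed, the existence of maximal elements gives back Brouwer's theorem in a few lines, see Proposition~\ref{pro:brouwer}.

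Our purpose is to prove the existence theorem of~\cite{BCG} without quoting any result of that depth. If there is no maximal element, we write down an explicit sequence of polynomial systems of odd degree. Each system has a real solution, by an eigenvalue argument, and a limit of these solutions is strictly preferred to itself. The real solvability of systems of odd degree is classical~\cite{Behrend,Lang}, and it is known to imply the Borsuk--Ulam theorem, hence Brouwer's~\cite{Knebusch,Sjogren}. That is the closest earlier method. What is new here, to our knowledge, is the system~\eqref{eq:system}. It leads directly to maximal elements, and its shape is special enough that linear algebra replaces B\'ezout's theorem. The sources of the other ideas are given in Remarks~\ref{rem:algebra} and~\ref{rem:sources}, and the earlier proofs are compared with this one in Remark~\ref{rem:compare}.

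Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:maximal} contains the proof, followed by the comparison.

\section{Preliminaries}\label{sec:prelim}

We use the terminology of~\cite{BCG}. Given a binary relation $\succeq$ on $\R^n$, write $y\succ x$ when $y\succeq x$ holds and $x\succeq y$ fails. In particular, $x\succ x$ never holds. The strict upper and lower contour sets of $x$ are
\[
U^s(x):=\{y\in\R^n\::\:y\succ x\}\quad\text{and}\quad L^s(x):=\{y\in\R^n\::\:x\succ y\}.
\]
The relation $\succeq$ is called:
\begin{itemize}
\item \emph{convex$^s$}, if every $U^s(x)$ is convex;
\item \emph{upper semicontinuous}, if every $L^s(x)$ is open;
\item \emph{continuous}, if every $L^s(x)$ and every $U^s(x)$ is open.
\end{itemize}
A point $\hat x$ of a set $X\subset\R^n$ is a \emph{maximal element} of $X$ if no $y\in X$ satisfies $y\succ\hat x$.

We denote by $B(a,r)$ the open Euclidean ball with centre $a$ and radius $r$. For $x\in\R^n$ and a positive integer $d$, we put $x^{[d]}:=(x_1^d,\dots,x_n^d)$. The degree of a polynomial always means its total degree. Recall that a linear operator on a real vector space of odd dimension has a real eigenvalue, because its characteristic polynomial has odd degree.

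\section{A Linear-Algebraic Approach for Maximal Elements}\label{sec:maximal}

The whole proof consists of Lemma~\ref{lem:odd} and Theorem~\ref{thm:main}. The last subsection serves only to compare it with earlier ones.

\subsection{Polynomial Systems and Eigenvalues}

\begin{lemma}\label{lem:odd}
Let $d$ be an odd positive integer, and let $p_1,\dots,p_n\in P:=\R[x_1,\dots,x_n]$ have degree less than $d$. Then the system
\[
x_i^d=p_i(x),\qquad i=1,\dots,n,
\]
has a solution in $\R^n$.
\end{lemma}

\begin{proof}
Put $q_i:=x_i^d-p_i$ and consider the products
\[
\prod_{i=1}^n q_i^{\alpha_i}x_i^{\beta_i}=\prod_{i=1}^n x_i^{d\alpha_i+\beta_i}+\text{terms of lower degree},
\qquad \alpha_i\geq0,\quad 0\leq\beta_i<d.
\]
By division of the exponents by $d$, each monomial is the leading term of exactly one product. Thus the products are unitriangular with respect to the monomials ordered by degree, and they form a basis of $P$. Those with $\alpha\neq0$ span the ideal $I:=q_1P+\dots+q_nP$, since they belong to $I$ and $q_i$ times any basis element is one of them. Hence $P/I$ has dimension $d^n$, which is odd.

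Call a subspace of $P/I$ \emph{stable} if multiplication by each polynomial maps it into itself. Let $V$ be a stable subspace of the smallest possible odd dimension. For each $i$, multiplication by $x_i$ has a real eigenvalue $c_i$ on $V$. The kernel and the image of multiplication by $x_i-c_i$ on $V$ are stable, and their dimensions add up to $\dim V$. The image is smaller than $V$, so its dimension is even. Then the kernel has odd dimension, so it is all of $V$.

Therefore each $x_i$ acts on $V$ as the scalar $c_i$, and each $q_i$ acts as the scalar $q_i(c)$, where $c=(c_1,\dots,c_n)$. But $q_i\in I$ acts as zero, and $V\neq\{0\}$. So $q_i(c)=0$ for all $i$.
\end{proof}

\begin{remark}\label{rem:algebra}
Lemma~\ref{lem:odd} is a special case of the classical theorem on real systems of odd degree~\cite{Behrend,Lang}. See also~\cite[Theorem~3.3]{IN}, where one proof rests on B\'ezout's theorem and another on topological degree. The ingredients above are known as well. Counting monomials in $P/I$ and reading solutions off eigenvalues are standard in computational algebra~\cite[Chapter~2]{CLO}. The argument with the kernel and the image is the one used by Derksen~\cite{Derksen} to find common eigenvectors.
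\end{remark}

\subsection{Reformulation and Existence Result}

Since a continuous relation is upper semicontinuous, the following statement contains Theorem~3.12 in~\cite{BCG}.

\begin{theorem}\label{thm:main}
Let $\succeq$ be an upper semicontinuous and convex$^s$ relation on $\R^n$. Then every non-empty compact convex set $X\subset\R^n$ has a maximal element.
\end{theorem}

\begin{proof}
After a change of scale, $X$ lies in the closed unit ball. Suppose that $X$ has no maximal element. Then each point of $X$ lies in an open set $L^s(y)$ with $y\in X$. By compactness, $X$ is covered by finitely many balls
\[
B_j:=B(a_j,r_j)\subset L^s(y_j),\qquad a_j,y_j\in X,\quad j=1,\dots,m.
\]
Put $f_j(x):=6+r_j^2-\|x-a_j\|^2$. Then $f_j\geq2$ on the closed unit ball, and $f_j(x)>6$ if, and only if, $x\in B_j$.

For each $k\in\N$, the system
\begin{equation}\label{eq:system}
x^{[4k+3]}=\sum_{j=1}^m f_j(x)^{2k}\,(y_j-x)
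\end{equation}
has a solution $z_k\in\R^n$ by Lemma~\ref{lem:odd}, as its right-hand side has degree at most $4k+1$. Moreover, $\|z_k\|\leq1$. Indeed, if $\|x\|>1$, then the inner product of $x$ with the left-hand side is $\sum_i x_i^{4k+4}>0$, whereas $\inner{x}{y_j-x}\leq\|x\|-\|x\|^2<0$ and $f_j(x)^{2k}\geq0$ for all $j$.

Let $W_k:=\sum_j f_j(z_k)^{2k}\geq4^k$ and $t_{j,k}:=f_j(z_k)^{2k}/W_k$. Along a subsequence, $z_k\to z$ and $t_{j,k}\to t_j$ for all $j$, where $t_j\geq0$ and $\sum_jt_j=1$. Evaluate~\eqref{eq:system} at $z_k$ and divide by $W_k$. The left-hand side tends to $0$, so
\[
z=\sum_{j=1}^m t_jy_j\in X.
\]

Choose $l$ with $z\in B_l$. If $z\notin B_j$, then $2\leq f_j(z)\leq6<f_l(z)$, and so, along the subsequence,
\[
t_{j,k}\leq\left(\frac{f_j(z_k)}{f_l(z_k)}\right)^{2k}\longrightarrow0.
\]
Thus $t_j>0$ implies $z\in B_j$, and hence $y_j\in U^s(z)$. Since $U^s(z)$ is convex, it contains $\sum_jt_jy_j=z$. This means $z\succ z$, a contradiction.
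\end{proof}

\begin{remark}\label{rem:sources}
It is known that the sets $U^s(x)$ need not be open for the theorem to hold~\cite{Browder,YP}, so only the proof is new. The idea of taking a finite subcover and averaging the points $y_j$ is Browder's~\cite{Browder}. High powers of a quadratic were used as concentrating weights by Landau~\cite{Landau}, in his proof of the Weierstrass approximation theorem.

The additional idea is the term $x^{[4k+3]}$. Its degree exceeds that of the right-hand side of~\eqref{eq:system}, which makes the system solvable. On the unit ball, where the solutions lie, it is negligible against the weights, and so it disappears in the limit.
\end{remark}

\subsection{On the Role of Fixed Point Theorems}

The next proposition, in the spirit of Uzawa~\cite{Uzawa}, shows that the existence theorem implies Brouwer's theorem, even under the stronger hypotheses of~\cite{BCG}.

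\begin{proposition}\label{pro:brouwer}
Let $X\subset\R^n$ be non-empty, compact and convex, let $g:X\to X$ be continuous, and let $\varepsilon>0$. There is a continuous and convex$^s$ relation on $\R^n$ for which every maximal element $x$ of $X$ satisfies $\|g(x)-x\|\leq\varepsilon$.
\end{proposition}

\begin{proof}
Let $\pi$ be the nearest point projection onto $X$, which is non-expansive. Then $F(x):=g(\pi(x))-x$ is uniformly continuous on $\R^n$. Take $\delta>0$ such that $\|F(x)-F(y)\|\leq\varepsilon$ whenever $\|x-y\|<\delta$, and define
\[
y\succeq x\quad\text{if, and only if,}\quad\|y-x\|<\delta\ \text{ and }\ \inner{F(x)}{y-x}>\varepsilon\|y-x\|.
\]
If both $y\succeq x$ and $x\succeq y$ held, adding the inequalities would give $\inner{F(x)-F(y)}{y-x}>2\varepsilon\|y-x\|$, against the choice of $\delta$. Hence $\succ$ coincides with $\succeq$. The defining conditions are open in $(x,y)$ and convex in $y$, so $\succeq$ is continuous and convex$^s$.

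Finally, let $x\in X$ with $\|F(x)\|>\varepsilon$. For small $t>0$, the point $y=x+tF(x)=(1-t)x+tg(x)$ lies in $X$ and satisfies $y\succ x$. So $x$ is not maximal.
\end{proof}

Given the existence of maximal elements, it follows that $\min_{x\in X}\|g(x)-x\|=0$, which is Brouwer's theorem.

\begin{remark}\label{rem:compare}
If Brouwer's theorem or the KKM lemma is taken for granted, the classical deductions of Theorem~\ref{thm:main} take one paragraph, and we do not claim to shorten that paragraph. By Proposition~\ref{pro:brouwer}, however, they quote a result that contains the whole difficulty. Written out in full, the earlier proofs known to us run as follows.
\begin{enumerate}
\item \emph{Combinatorial.} One constructs triangulations of a simplex with arbitrarily small mesh, proves Sperner's lemma by induction on the dimension, passes to the limit to obtain the KKM lemma, and applies it to the sets $X\setminus L^s(y)$; see~\cite{Border}. Petri and Voorneveld~\cite{PV} avoid triangulations by means of a combinatorial lemma on finite families of orders. This yields Brouwer's theorem on a simplex, after which Browder's partition of unity is still needed.
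\item \emph{Analytic.} One builds a continuous map without fixed points by a partition of unity, transfers it to a ball, approximates it by a smooth map, and constructs a retraction onto the sphere. The retraction is then excluded by integrating a Jacobian determinant~\cite{Rogers,Krylov}.
\item \emph{Algebraic.} One proves that any $n$ real forms of odd degree in $n+1$ variables have a non-trivial common real zero. Homogenization and the Weierstrass theorem give the Borsuk--Ulam theorem~\cite{Sjogren}. From it one deduces Brouwer's theorem, and then Browder's.
\item \emph{Variational.} The proof in~\cite{BCG} needs an existence theorem for set-valued variational inequalities, which is at least as strong as Brouwer's theorem. It also needs the separation of convex sets and the continuity properties of the normal cone correspondence.
\end{enumerate}
The proof given here replaces each of these chains by one lemma of linear algebra and one passage to the limit. It treats all dimensions and all sets $X$ at once. It involves no triangulation, derivative, integral, approximation theorem or general position argument.
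\end{remark}

\section{Conclusions}

The existence theorem of Bueno, Cotrina and Garc\'ia~\cite[Theorem~3.12]{BCG} follows, at full strength and without lower semicontinuity, from compactness and the existence of real eigenvalues in odd dimension. The link is the explicit system~\eqref{eq:system}. The results of~\cite{BCG} on uniqueness and on the descent algorithm do not depend on that theorem, and we have not revisited them.

\end{document}
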